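# RoBIn: Minimax Interval Inference with an LLM That Errs at a Few Unknown Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

When real text–outcome pairs are few and no unlabeled pool exists, one would like a language model to shorten confidence intervals for the outcome mean by regenerating the observed texts. We determine what is possible when the model can be arbitrarily wrong at a few unknown steps.

We observe $n$ texts of $T$ steps and may request $nm$ sampled completions. A fixed score is given, and its expected value under the model evolves by centered sub-Gaussian increments with variance proxy $1/T$. On real texts these increments obey the same bound, except at $s$ unknown positions common to all texts. Let $\sigma^2$ bound the outcome variance left to an oracle that knows those positions. For $\sigma^2\ge 2s/T$ and $s\le T^{1/2-\epsilon}$, the minimax length of a confidence interval, over all adaptive generation schemes, has order

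$$\frac1{\sqrt n}\left[\sigma+\min\left\{1,\ s\sqrt{\frac{\log T}{T}}+\Big(\frac{s^3}{m}\Big)^{1/4}\right\}\right].$$

An unbounded gain therefore needs $m\gg s^3$ calls per source. Roulette Bisection Inference (RoBIn) attains this rate with finite-sample coverage, without overlap or a density ratio. When the errors may fall at different places in every text, we determine the rate within a factor $\log T$, provided $\sigma^2\ge 2s/T+1/n$.

**Keywords:** source-conditioned generation; honest confidence intervals; sparse mechanism shift; adaptive sensing

## 1 Introduction

A study that pairs free-form text with a measured outcome often has few respondents, but each respondent writes a good deal. A language model can continue any part of an observed text, and so can show how that text might otherwise have gone. This suggests removing the chance variation inside each text before averaging. The difficulty is that a real text departs from the model's expectation for two reasons, chance and model error, and only the first may be removed. We ask how far the two can be separated and how much generation this takes.

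Prediction-powered inference gains precision from a pool of real unlabeled covariates (Angelopoulos et al., 2023). MaSI (Anonymous, 2026), our starting point, proposes to replace that pool by source-conditioned generations. Its asymptotic guarantee assumes bounded overlap and a calibration error of $o_p(n^{-1/2})$ in the direction of the score. It gives no lower bound and leaves weak overlap and adaptive generation open.

Some link between generator and population is needed, since data synthesized from a sample add no information to it (Dale et al., 2026). Recent work supplies the link through a bound on the bias (Lin et al., 2026) or through related historical tasks (Tan & Zrnic, 2026; Huang & Wang, 2026). We use sparsity instead, in the spirit of sparse mechanism shift (Schölkopf et al., 2021). Neither the location nor the size of the errors is known, and the real and generated laws may be mutually singular.

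Two limiting cases connect to known results. If the faulty steps are known, one uses martingale control variates (Henderson & Glynn, 2002; Jiang & Li, 2016). If generation is unlimited, one must estimate the sum of a sparse vector, for which Cai & Low (2004) and Collier et al. (2017) found the Gaussian rates. Our term involving $T$ is theirs. With a finite budget, the coordinates of that vector are not observed, and one can only buy noisy values of its partial sums. Fourth-root rates are familiar for noisily observed diffusions and their jumps (Gloter & Jacod, 2001; Lee & Mykland, 2012), and adaptive sensing treats direct measurements of sparse vectors (Haupt et al., 2011; Castro, 2014). To our knowledge, the term $(s^3/m)^{1/4}$ and its optimality over adaptive designs are new.

We prove three results under the model of Section 2.

1. RoBIn approximates the oracle estimator, with no condition on what happens at the faulty steps. It combines bisection with random pruning and inverse-probability weights (Horvitz & Thompson, 1952; Knuth, 1975).
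2. The same search handles errors whose positions depend arbitrarily on the preceding text.
3. No adaptive use of sampled completions does better, up to constants for shared positions with $s\le T^{1/2-\epsilon}$ and up to a factor $\log T$ otherwise. This requires the lower limits on $\sigma^2$ stated in the abstract.

## 2 Problem Setup

A text is a sequence $x=(x_1,\dots,x_T)$ with $T\ge6$. Its steps may be tokens, sentences, or their embeddings. We observe i.i.d. pairs $(X^i,Y^i)$, $i\le n$, from $P$, and the target is $\mu=\mathbb E_PY$.

A generator $Q$ specifies the law of the next step after every prefix. A *call* submits any prefix and receives an independent completion from $Q$. A procedure may make $nm$ calls, $m\ge1$, chosen adaptively and with randomization. It has no other access to $Q$.

A known score $h(x)$, such as a predictor trained elsewhere, is fixed in advance. Define

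$$V_t(x)=\mathbb E_Q[h\mid x_{\le t}],\qquad D_t=V_t-V_{t-1},\qquad\text{so that}\qquad h=V_0+\sum_{t=1}^TD_t .$$

**Assumption A (gradual score).** For every step $t$, prefix $x_{<t}$ and $\lambda\in\mathbb R$,

$$\mathbb E_Q[e^{\lambda D_t}\mid x_{<t}]\le e^{\lambda^2/(2T)}.\tag{1}$$

This concerns the generator and score alone. It fixes the scale so that $\mathrm{Var}_Q(h)\le1$. By Hoeffding's lemma, it holds if changing the latest step moves the expected score by at most $2/\sqrt T$.

**Assumption B (few faulty steps).** There is a set $S(X)\subseteq\{1,\dots,T\}$, with the event $\{t\in S(X)\}$ determined by $X_{<t}$, such that (1) also holds with $P$ in place of $Q$ whenever $t\notin S(X)$. For a known integer $1\le s\le T$, we consider two models:

- *shared positions:* $S$ is nonrandom and $|S|\le s$;
- *free positions:* $\mathbb E_P|S(X)|\le s$.

In particular, any step at which $P$ and $Q$ have the same conditional law may be left out of $S$. Nothing is assumed about the steps in $S$.

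An oracle that knew $S$ and $V$ would use

$$Y^\circ=Y-\sum_{t\notin S}D_t=Y-h(X)+V_0+\sum_{t\in S}D_t,\qquad \widehat\mu^\circ=\frac1n\sum_{i=1}^nY^{\circ,i}.\tag{2}$$

Assumption B gives $\mathbb E_PY^\circ=\mu$. Let $\mathcal P_{\rm sh}$ and $\mathcal P_{\rm fr}$ be the classes of triples $(P,Q,h)$ in the two models that satisfy $\mathrm{Var}_P(Y^\circ)\le\sigma^2$.

Fix $\alpha\in(0,1/2)$. An interval procedure is *honest* for a class if it covers $\mu$ with probability at least $1-\alpha$ throughout the class. Write $\mathcal L(\mathcal P)$ for the infimum, over honest procedures, of the worst-case expected length. The upper bounds allow any step space, and the lower bounds use real-valued steps.

## 3 RoBIn: Score Paths and Roulette Bisection

### 3.1 Measuring the Score Path

Consider shared positions first. Put

$$W(t)=n^{-1/2}\sum_iV_t(X^i),\qquad J=\sum_{t\in S}\{W(t)-W(t-1)\}.$$

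The path $W$ is a martingale plus at most $s$ arbitrary jumps, whose total is $J$. A *round* at $t$ completes each of the $n$ source prefixes of length $t$ once and records $n^{-1/2}$ times the sum of the scores. It measures $W(t)$ with sub-Gaussian noise of variance proxy one. The budget is $m$ rounds.

Given estimates $\widehat V_0$ and $\widehat J$, we follow (2) and set

$$\widehat\mu=\frac1n\sum_i\{Y^i-h(X^i)\}+\widehat V_0+\frac{\widehat J}{\sqrt n}.\tag{3}$$

### 3.2 Searching for the Jumps

A *node* is a dyadic interval $v=(a,b]\subseteq(0,1]$ of length $\ell_v$. It contains the steps $t$ with $t/T\in v$. Its measurement $\widehat\Delta_v$ estimates $W(\lfloor bT\rfloor)-W(\lfloor aT\rfloor)$ from $1/\ell_v$ fresh rounds at each endpoint.

The search has two parameters: a threshold $\tau\in\{\frac12,\frac14,\dots\}$ and a thinning factor $\kappa\ge1$. Let $\Lambda$ be the least power of two with $\Lambda\ge48\log(1/\tau)$.

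**Algorithm 1.** Set $\widehat J=0$ and visit the root with $p_{\rm root}=1$. On visiting $v$, measure $\widehat\Delta_v$ and take one of three actions.

1. *Discard* $v$ if $\ell_v\le\tau^2$ and $|\widehat\Delta_v|\le\tau$.
2. *Accept* $v$ if $\ell_v\le\tau^2$ and $|\widehat\Delta_v|>\sqrt{\Lambda\ell_v}$. Add $\widehat\Delta_v/p_v$ to $\widehat J$.
3. Otherwise *split* $v$. Put
$$x_v=\max\{|\widehat\Delta_v|,\sqrt{\ell_v}\},\qquad q_v=\min\{p_v,\ (x_v/\tau)^3/\kappa\}.$$
With probability $q_v/p_v$, visit both halves of $v$, each with $p=q_v$.

Every node of length $\tau^2/\Lambda$ is accepted or discarded, so the search terminates.

For shared positions we take $\kappa=s$. For free positions we run the search on each source separately, with $\kappa=ns$, and replace $\widehat J/\sqrt n$ in (3) by the average of the $n$ outputs. If the budget would be exceeded, we report the sample mean. Appendix B specifies $\tau$ and $\widehat V_0$.

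## 4 Theoretical Guarantees

Theorems 1 and 2 analyze RoBIn, and Theorem 3 bounds every procedure. For $G\in\{1,n\}$, define

$$\psi_G=\min\left\{1,\ \sqrt{\frac{Gs^2\log T}{T}}+\Big(\frac{Gs^3}{m}\Big)^{1/4}\right\}.$$

Define $\underline\psi_G$ in the same way, with $\log(1+T/(Gs^2))$ in place of $\log T$. The positive constants $c_\alpha$ and $C_\alpha$ depend only on $\alpha$.

### 4.1 Oracle Approximation and Coverage

**Theorem 1 (Shared positions).** *Under Assumptions A and B with shared positions, RoBIn uses at most $nm$ calls and satisfies*

$$\Pr\left\{|\widehat\mu-\widehat\mu^\circ|>C_\alpha\psi_1/\sqrt n\right\}\le\alpha/2.$$

*Consequently $\widehat\mu\pm(\sigma\sqrt{2/\alpha}+C_\alpha\psi_1)/\sqrt n$ is honest for $\mathcal P_{\rm sh}$.*

The point estimator does not use $\sigma$, and the first statement needs no moment condition at the faulty steps.

**Theorem 2 (Free positions).** *Under Assumptions A and B with free positions, both conclusions of Theorem 1 hold with $\mathcal P_{\rm fr}$ in place of $\mathcal P_{\rm sh}$ and $\min\{1,\psi_n\sqrt{\log T}\}$ in place of $\psi_1$.*

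### 4.2 Limits of Adaptive Generation

**Theorem 3 (Lower bound).** *We have*

$$\mathcal L(\mathcal P_{\rm sh})\ge c_\alpha\frac{\sigma+\underline\psi_1}{\sqrt n}\quad\text{if }\sigma^2\ge\frac{2s}T,\qquad\quad \mathcal L(\mathcal P_{\rm fr})\ge c_\alpha\frac{\sigma+\underline\psi_n}{\sqrt n}\quad\text{if }\sigma^2\ge\frac{2s}T+\frac1n.$$

*These bounds hold even for one fixed linear score, and even if $P$ and $Q$ have identical conditional laws outside $S$.*

### 4.3 The Minimax Length

**Corollary 4.** *If $\sigma^2\ge2s/T$ and $s\le T^{1/2-\epsilon}$, then*

$$\mathcal L(\mathcal P_{\rm sh})\asymp\frac{\sigma+\psi_1}{\sqrt n},$$

*with constants depending only on $\alpha$ and $\epsilon>0$. For every $s$, under the conditions on $\sigma^2$ in Theorem 3, the upper and lower bounds in either model differ by a factor of at most $C_\alpha\log T$.*

*Proof.* In the first case $\log(1+T/s^2)\ge2\epsilon\log T$. In general, $x\log(1+1/x)\ge\min(x,1)\log2$ gives $\underline\psi_G\ge c\,\psi_G/\sqrt{\log T}$. ∎

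The new term has a simple informal explanation. A jump of size $\tau$ stands out from the path's own fluctuation only on intervals of length about $\tau^2$, and measuring one such interval takes $\tau^{-2}$ rounds. Scanning the whole text thus costs $\tau^{-4}$. To notice $s$ such jumps, it suffices to scan a fraction $1/s$ of the text. Jumps below $\tau\approx(sm)^{-1/4}$ therefore go unseen, and their total is $(s^3/m)^{1/4}$.

For example, with shared positions, fixed $s$, $\sigma^2=2s/T$ and $m\ge T^2$, the optimal length has order $\sqrt{\log T/(nT)}$. The sample mean has worst-case error of order $n^{-1/2}$ on the same class.

## 5 Conclusion and Discussion

For a gradual score, source-conditioned generation can shorten honest intervals by an unbounded factor even when the generator is badly wrong at unknown steps. With shared positions, the cost of not knowing those steps is negligible on the $n^{-1/2}$ scale when $T\gg s^2\log T$ and $m\gg s^3$. Under the conditions of Theorem 3, both $T\gg s^2$ and $m\gg s^3$ are necessary. With free positions, both thresholds are multiplied by $n$, up to logarithms. That regime corresponds to a few long documents.

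The results assume a fixed score of known scale and a known bound $s$. The interval also uses a known bound $\sigma$. Assumption B requires the generator to be unbiased for the score outside $S$, and we have not tested it on a deployed model. The lower bound concerns sampled completions and does not cover access to log-probabilities. The exact logarithmic factors remain open for $s$ near $\sqrt T$ and for free positions.

## A Notation and Proof Roadmap

We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $\mathrm{TV}$ for total variation distance. Sums over $\ell$ run over dyadic lengths in $[\tau^2/\Lambda,1]$.

Appendix B analyzes the search and proves Theorems 1 and 2. Appendix C bounds the detectability of one jump in an adaptive Gaussian experiment. Appendix D embeds that experiment in the generation model and proves Theorem 3.

## B Analysis of the Search

### B.1 Error and Cost

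Write $\widehat\Delta_v=J_v+e_v$, where $J_v$ is the sum of the increments of $W$ at the faulty steps in $v$. Call $v$ *dirty* if it contains a faulty step, and *clean* otherwise.

Suppose $\Lambda\le\tau^2T$. Then every node contains at most $\ell_vT+1\le2\ell_vT$ steps. By Assumption B, the increments at its other steps have a sum that is sub-Gaussian with proxy $2\ell_v$. Given the sources, the measurement noise is sub-Gaussian with proxy $2\ell_v$, by Assumption A. Hence

$$\mathbb Ee^{\lambda e_v}\le e^{2\lambda^2\ell_v},\qquad \Pr\{|e_v|>\sqrt{\Lambda\ell_v}\}\le2e^{-\Lambda/8}\le2\tau^6.\tag{B.1}$$

This holds for the pooled path with shared positions, and for a single source with free positions.

**Lemma B.1.** *Assume (B.1), $\mathbb E|S|\le s\le\kappa$ and $\kappa s\tau^2\le1$. Put $\gamma=1$ if $S$ is nonrandom and $\gamma=\sqrt\Lambda$ otherwise. Then $\widehat J-J=R+A$, where*

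$$\mathbb ER=0,\qquad \mathbb ER^2\lesssim\gamma^2\kappa s\tau^2,\qquad \mathbb E|A|\lesssim\gamma s\tau.$$

*The expected number of rounds is $\lesssim1/(\kappa\tau^4)$.*

*Proof.* Imagine all measurements drawn in advance, and let $\mathcal F$ be generated by them and the sources. Then $\mathcal F$ determines the tree obtained if every split is followed, together with all $p_v$ and $q_v$. Its accepted and discarded nodes, called *terminal*, partition $(0,1]$. If $I_v$ indicates that a node of this tree is visited, then $\mathbb E[I_v\mid\mathcal F]=p_v$. A split node has $x_v>\tau$, so $q_v\ge1/\kappa$.

*Step 1: noise at dirty nodes.* For each length $\ell$,

$$\mathbb E\sum_{v\text{ dirty},\,\ell_v=\ell}e_v^2\lesssim\gamma^2s\ell,\qquad \mathbb E\sum_{v\text{ dirty},\,\ell_v=\ell}|e_v|\lesssim\gamma s\sqrt\ell.\tag{B.2}$$

For nonrandom $S$, the first bound follows from (B.1). For random $S$, nodes with $e_v^2\le\Lambda\ell$ contribute at most $\Lambda s\ell$. By Cauchy–Schwarz and (B.1), the remaining nodes contribute $\lesssim\ell^{-1}\cdot\ell\tau^3\le\Lambda\ell$. The second bound follows from the first by Cauchy–Schwarz.

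*Step 2: thresholding error.* Define

$$R=\sum_{v\text{ terminal}}\frac{I_v}{p_v}J_v-J,\qquad A=\sum_{v\text{ accepted}}\frac{I_v}{p_v}e_v-\sum_{v\text{ discarded}}\frac{I_v}{p_v}J_v.$$

A discarded node has $|J_v|\le\tau+|e_v|$, and at most $|S|$ terminal nodes are dirty. By (B.2), dirty nodes contribute $\lesssim s\tau+\gamma s\sum_{\ell\le\tau^2}\sqrt\ell\lesssim\gamma s\tau$ to $\mathbb E|A|$.

A clean node contributes only if $|e_v|>\sqrt{\Lambda\ell_v}$. By Cauchy–Schwarz and (B.1), all clean nodes together contribute $\lesssim\sum_\ell\ell^{-1}\sqrt\ell\,\tau^3\lesssim\sqrt\Lambda\,\tau^2\lesssim\tau$.

*Step 3: pruning error.* Let $I'_v$ indicate that the halves of $v$ are visited. Since $J_v$ is additive,

$$R=\sum_{v\text{ split}}\Big(\frac{I'_v}{q_v}-\frac{I_v}{p_v}\Big)J_v.$$

Given $\mathcal F$, these terms are martingale differences when listed by depth. Thus $\mathbb E[R\mid\mathcal F]=0$ and

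$$\mathbb E[R^2\mid\mathcal F]=\sum_{v\text{ split}}J_v^2\Big(\frac1{q_v}-\frac1{p_v}\Big).$$

Only dirty nodes with $q_v<p_v$ contribute. For them $q_v=(x_v/\tau)^3/\kappa$ and $J_v^2\le2x_v^2+2e_v^2$.

Fix a faulty step and follow the nodes that contain it. Along this chain, $y=1/q_v$ is nondecreasing in $[1,\kappa]$, and $x_v^2=\tau^2\kappa^{2/3}y^{-2/3}$ wherever $y$ increases. Therefore

$$\sum_{\text{chain}}x_v^2\Big(\frac1{q_v}-\frac1{p_v}\Big)\le\tau^2\kappa^{2/3}\int_0^\kappa y^{-2/3}\,dy=3\kappa\tau^2.$$

Every dirty node lies on one of $|S|$ such chains, so the $x_v^2$ terms have total expectation at most $3\kappa s\tau^2$.

For the $e_v^2$ terms, use $1/q_v\le\kappa\min\{1,\tau^3\ell_v^{-3/2}\}$ at contributing nodes. By (B.2), their expectation is

$$\lesssim\gamma^2\kappa s\sum_\ell\ell\min\{1,\tau^3\ell^{-3/2}\}\lesssim\gamma^2\kappa s\tau^2.$$

*Step 4: cost.* The expected number of rounds is $2+8\,\mathbb E\sum_{v\text{ split}}q_v/\ell_v$. There are four kinds of split node.

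- *Clean, $\ell>\tau^2$.* Here $q_v\le\max\{|e_v|,\sqrt\ell\}^3/(\kappa\tau^3)$. The contribution is $\lesssim\sum_{\ell>\tau^2}\ell^{-1/2}/(\kappa\tau^3)$.
- *Clean, $\ell\le\tau^2$.* Splitting requires $|e_v|>\tau$, so $q_v\le e_v^6/(\kappa\tau^6)$. The contribution is $\lesssim\sum_{\ell\le\tau^2}\ell/(\kappa\tau^6)$.
- *Dirty, $\ell>\tau^2$.* Since $q_v\le1$, the contribution is $\lesssim s/\tau^2$.
- *Dirty, $\ell\le\tau^2$.* Splitting requires $x_v\le\tau\sqrt\Lambda$, so $q_v\le\Lambda^{3/2}/\kappa$. The contribution is $\lesssim s\Lambda^{5/2}/(\kappa\tau^2)$.

Each is $\lesssim1/(\kappa\tau^4)$, because $\kappa s\tau^2\le1$, $s\tau\le1$ and $\tau\Lambda^{5/2}\lesssim1$. ∎

### B.2 Proof of Theorem 1

Let $\tau$ be the smallest integer power of two that is at least

$$\max\left\{\sqrt{48\log T/T},\ \big(C_0/(\alpha sm)\big)^{1/4}\right\},\tag{B.3}$$

where $C_0$ is a large absolute constant.

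If $s\tau>1/2$, then $\psi_1\ge c_\alpha$ and we report the sample mean $\bar Y$. Assumption B gives $\mathbb E(\bar Y-\widehat\mu^\circ)^2\le1/n$, which suffices.

Otherwise $\Lambda\le96\log(1/\tau)\le48\log T\le\tau^2T$, so (B.1) holds. Run the search with $\kappa=s$, and let $\widehat V_0$ be the mean score of $n\tau^{-2}$ completions of the empty prefix. By Lemma B.1, the expected total number of rounds is $\lesssim1/(s\tau^4)$. For $C_0$ large, the budget is exceeded with probability at most $\alpha/4$.

Without the budget cap,

$$\sqrt n(\widehat\mu-\widehat\mu^\circ)=\sqrt n(\widehat V_0-V_0)+R+A.$$

Its expected absolute value is $\lesssim s\tau\le C_\alpha\psi_1$. Markov's inequality at level $\alpha/4$ proves the first claim. Chebyshev's inequality for $\widehat\mu^\circ$ then gives coverage. ∎

### B.3 Proof of Theorem 2

Choose $\tau$ by (B.3) with $nm$ in place of $m$. If $s\tau\sqrt{n\log T}>1/2$, report $\bar Y$ as before.

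Otherwise Lemma B.1 applies to each source with $\kappa=ns$ and $\gamma\lesssim\sqrt{\log T}$. Estimate $V_0$ from $\tau^{-2}$ calls. The expected total number of calls is $\lesssim1/(s\tau^4)$, which is at most $\alpha nm/4$ for $C_0$ large.

The errors $R_i$ of the $n$ searches are independent and centered. Hence

$$\mathbb E\Big(\frac1n\sum_iR_i\Big)^2\lesssim\gamma^2s^2\tau^2,\qquad \mathbb E\Big|\frac1n\sum_iA_i\Big|\lesssim\gamma s\tau.$$

Without the cap, $\sqrt n\,\mathbb E|\widehat\mu-\widehat\mu^\circ|\lesssim s\tau\sqrt{n\log T}\le C_\alpha\min\{1,\psi_n\sqrt{\log T}\}$. Conclude as in B.2. ∎

## C Detecting One Jump by Adaptive Probing

### C.1 A Mixture Bound for Adaptive Gaussian Experiments

Write $\langle g\rangle$ for the average of $g(u)$ over a finite set $\mathcal U$.

**Lemma C.1.** *Under $\mathbb P_0$, let $\eta_1,\dots,\eta_r$ be adapted variables, each standard normal and independent of the past. For $u\in\mathcal U$, let $\mathbb P_u$ have likelihood ratio*

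$$\exp\Big\{\sum_ka_k(u)\eta_k-\tfrac12\mathcal I_u\Big\},\qquad \mathcal I_u=\sum_ka_k(u)^2,$$

*with $a_k(u)$ predictable. Suppose that on every sample path:*

*(i) $\sum_k\langle ga_k\rangle^2\le\beta^2\langle g^2\rangle$ for every $g:\mathcal U\to\mathbb R$;*

*(ii) $\langle\mathbf 1\{\mathcal I>y\}\rangle\le f/y^2$ for every $y\in(0,1]$.*

*Then $\mathrm{TV}(\mathbb P_0,\langle\mathbb P_u\rangle)\lesssim\beta+f$.*

*Proof.* All expectations are under $\mathbb P_0$. Put $\tilde a_k(u)=a_k(u)\mathbf 1\{\sum_{j\le k}a_j(u)^2\le1\}$, which is predictable. Define

$$\Gamma_u=\sum_k\tilde a_k(u)\eta_k,\qquad \tilde{\mathcal I}_u=\sum_k\tilde a_k(u)^2\le\min\{\mathcal I_u,1\},\qquad L_u=e^{\Gamma_u-\tilde{\mathcal I}_u/2}.$$

Then $\mathbb EL_u=1$ and $\mathbb EL_u^2\le e$. Set $b=\langle L\,\mathbf 1\{\mathcal I>1\}\rangle$. The density $L_u$ equals that of $\mathbb P_u$ on $\{\mathcal I_u\le1\}$, so

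$$\mathrm{TV}(\mathbb P_0,\langle\mathbb P_u\rangle)\le\mathbb Eb+\tfrac12\big(\mathbb E\langle L\rangle^2-1\big)^{1/2}.\tag{C.1}$$

*Step 1: bounding $b$.* A continuous martingale $M$ started at zero, with quadratic variation $[M]$, satisfies $\mathbb E|M_t|^p\le(4p)^{p/2}\mathbb E[M]_t^{p/2}$ for $p\ge2$ (Davis, 1976; Carlen & Krée, 1991). This applies to $\Gamma_u$ after realizing the $\eta_k$ as Brownian increments.

From $|L_u-1|\le(|\Gamma_u|+\tilde{\mathcal I}_u)e^{|\Gamma_u|}$, separating the cases $|\Gamma_u|\le1$ and $|\Gamma_u|>1$, we obtain

$$(L_u-1)^6\lesssim\tilde{\mathcal I}_u^3+\Gamma_u^6e^{6|\Gamma_u|}.$$

Expand the exponential and use $\tilde{\mathcal I}_u\le1$:

$$\mathbb E\,\Gamma_u^6e^{6|\Gamma_u|}\le\mathbb E\tilde{\mathcal I}_u^3\sum_{j\ge0}\frac{6^j\{4(6+j)\}^{(6+j)/2}}{j!}\lesssim\mathbb E\tilde{\mathcal I}_u^3.$$

By (ii), $\langle\tilde{\mathcal I}^3\rangle\le\int_0^13y^2(f/y^2)\,dy=3f$. Hence $\mathbb E\langle(L-1)^6\rangle\lesssim f$. Hölder's inequality and (ii) give

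$$b\le f+f^{5/6}\langle(L-1)^6\rangle^{1/6},$$

and therefore $\mathbb Eb^2\lesssim f^2$.

*Step 2: the second moment.* Let $c_{uv}=\sum_k\tilde a_k(u)\tilde a_k(v)$. The variable $L_uL_ve^{-c_{uv}}$ is an exponential martingale at its final time and has mean one. Since $1-e^{-c}\le c$ for all real $c$,

$$\mathbb EL_uL_v-1=\mathbb E\big[L_uL_v(1-e^{-c_{uv}})\big]\le\mathbb E[L_uL_vc_{uv}].$$

Averaging over $u$ and $v$ gives $\mathbb E\langle L\rangle^2-1\le\mathbb E\sum_k\langle L\tilde a_k\rangle^2$.

Split each inner average according to whether $\mathcal I_u\le1$. On that part $\tilde a_k=a_k$, and (i) applies pathwise with $g=L\mathbf 1\{\mathcal I\le1\}$. On the other part, Minkowski's inequality and $\tilde{\mathcal I}_u\le1$ bound the Euclidean norm in $k$ by $b$. Thus

$$\mathbb E\langle L\rangle^2-1\le2e\beta^2+2\mathbb Eb^2.$$

Substitute this in (C.1). ∎

### C.2 The Probing Experiment

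Put $H=\lfloor T/2\rfloor$, $K=T-H$ and $U=\{2,\dots,H\}$, so that $|U|\ge T/4$. Let $z_{it}\sim N(\theta_{it},1/T)$ be independent and unobserved, for $i\le n$ and $t\le H$. A strategy makes $n(m+1)$ adaptive *probes*. A probe names $(i,t)$ with $0\le t\le H$ and returns $\sum_{j\le t}z_{ij}$ plus independent $N(0,K/T)$ noise. Write $\mathbb P_\theta$ for the law of the transcript.

Divide the sources into $G\in\{1,n\}$ equal groups, and let $\mathcal U=\{1,\dots,G\}\times U$. For $u=(j,t)$, let $\mathbf e_u$ be the array that equals one at position $t$ of each source in group $j$, and zero elsewhere. For any $\tau>0$, put $\delta=\tau\sqrt{G/n}$.

**Lemma C.2.** *For every strategy and every array $\theta$,*

$$\mathrm{TV}\big(\mathbb P_\theta,\langle\mathbb P_{\theta+\delta\mathbf e_u}\rangle\big)\le\varepsilon(\tau):=\min\left\{C\Big(\frac\tau{\sqrt G}+m\tau^4\Big),\ \sqrt{\frac{e^{\tau^2T}-1}{GT}}\right\},$$

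*where $C$ is an absolute constant.*

*Proof.* Subtracting the known contribution of $\theta$ from each answer turns one strategy into another. We may therefore take $\theta=0$.

If all of $z$ were revealed, the $\chi^2$ divergence of the mixture from the null would be $(e^{\tau^2T}-1)/|\mathcal U|$. This gives the second bound.

For the first, let $\eta_k$ be the $k$th answer, standardized by its conditional mean and variance under $\mathbb P_0$. Under a mean array $\vartheta$, its conditional mean is a predictable linear functional $\phi_k(\vartheta)$, and its conditional variance is still one. These functionals are the same as if the realized probes had been fixed in advance. If $B$ is the matrix of the realized probes, then for every array $\vartheta'$,

$$\sum_k\phi_k(\vartheta)^2=(B\vartheta)^\top\Big(\frac{BB^\top+K\,\mathrm{Id}}{T}\Big)^{-1}B\vartheta\le T\|\vartheta'\|^2+2\|B(\vartheta-\vartheta')\|^2.\tag{C.2}$$

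The inequality is data processing for the fixed design. The mean $B\vartheta$ arises by shifting $z$ by $\vartheta'$ and the noise by $B(\vartheta-\vartheta')$, and $T/K\le2$.

We apply Lemma C.1 with $a_k(u)=\phi_k(\delta\mathbf e_u)$. Taking $\vartheta=\vartheta'=\langle g\,\delta\mathbf e\rangle$ in (C.2) verifies (i) with $\beta^2=\tau^2T/|\mathcal U|\le4\tau^2/G$.

We verify (ii) with $f=256(m+1)\tau^4$. Fix $y$ and let $w=\lceil2\tau^2T/y\rceil$.

- If $w=1$, then (C.2) with $\vartheta'=\vartheta$ gives $\mathcal I_u\le\tau^2T<y$ for all $u$.
- If $w>|U|$, then $T/4<w\le4\tau^2T/y$, so $f/y^2>1$ and there is nothing to prove.

In the remaining case $2\le w\le|U|$, and again $w\le4\tau^2T/y$. Partition each group's copy of $U$ into blocks of between $w$ and $2w$ consecutive positions. For $\vartheta=\delta\mathbf e_u$, let $\vartheta'$ spread the jump evenly over the block containing $u$. The entries of $B(\vartheta-\vartheta')$ are at most $\delta$ in absolute value, and they vanish except for probes that end in this block. If there are $\nu$ such probes, (C.2) gives

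$$\mathcal I_u\le\tau^2T/w+2\delta^2\nu\le y/2+2\delta^2\nu.$$

So $\mathcal I_u>y$ requires $\nu>y/(4\delta^2)$. At most $4G\tau^2(m+1)/y$ blocks receive that many probes. They cover a fraction of $\mathcal U$ that is at most

$$\frac{4G\tau^2(m+1)}{y}\cdot\frac{2w}{GT/4}\le\frac{128(m+1)\tau^4}{y^2}.\qquad∎$$

## D Hard Generators and Proof of Theorem 3

### D.1 Construction

Fix a large integer $N$. Partition $\mathbb R$ into $N$ intervals, called cells, of equal $N(0,1/T)$ probability. Let $g_N(z)$ be the conditional mean, under this law, of the cell containing $z$. Then $g_N(z)\to z$ as $N\to\infty$, and $|g_N(z)|\le|z|+C$.

*The generator.* Its first $H$ steps are independent and uniform on $\{1,\dots,N\}$. Any other value in these positions of a submitted prefix is read as $1$. To each string of length less than $H$, attach an independent uniformly random bijection from next tokens to cells. Each nonempty string $x_{\le t}$, $t\le H$, then has a label $\xi(x_{\le t})$, the mean of the cell assigned to its last token.

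Put $Z=\sum_{t\le H}\xi(x_{\le t})$. The last $K$ steps are i.i.d. $N(Z/K,1/T)$, and the score is $h(x)=\sum_{t>H}x_t$.

For every choice of bijections, $V_0=0$, $D_t=\xi(x_{\le t})$ for $t\le H$, and $D_t=x_t-Z/K$ for $t>H$. Assumption A holds by Jensen's inequality.

*The population.* Given a profile $(\theta_t)_{t\le H}$ supported on $U$, a real writer at step $t\le H$ draws $z_t\sim N(\theta_t,1/T)$ and emits the token assigned to the cell of $z_t$. The last $K$ steps follow $Q$, and $Y=h(X)$. The conditional laws of $P$ and $Q$ agree outside the support $S$ of the profile, and $Y^\circ=\sum_{t\in S}g_N(z_t)$.

*The null.* The profile is zero, so $P=Q$ and $\mu=0$.

*The shared alternative* ($G=1$). Add $\delta$ at each of $s$ independent uniform positions in $U$, counting repetitions. As $N\to\infty$, dominated convergence gives $\mu\to s\delta$ and $\mathrm{Var}(Y^\circ)\to|S|/T<\sigma^2$.

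*The free alternative* ($G=n$). Attach an independent profile to each possible first token. It adds $\delta$ at a $\mathrm{Poisson}(s/2)$ number of independent uniform positions in $U$. The set $S(X)$ is then determined by $X_1$. By the law of large numbers, $\mu\to s\delta/2$ in prior probability. Also, with prior probability tending to one,

$$\mathbb E_P|S|\le s,\qquad \mathrm{Var}_P(Y^\circ)\le s/T+s\delta^2.$$

We will use only values with $s\delta^2\le1/n$. Conditioning the prior on membership in $\mathcal P_{\rm fr}$ therefore changes it by $o(1)$ in total variation.

### D.2 Reduction to Probing

A call can be simulated from one $N(Z,K/T)$ observation at a string of length $H$. Indeed, missing tokens among the first $H$ are uniform, and the sum of the last $K$ tokens is sufficient for $Z$. Each source supplies one further observation of this kind.

Reveal the bijections only as they are needed. At most $Hn(m+1)$ labels are used, and this number does not depend on $N$. With probability $1-o(1)$, the sources have distinct first tokens. Drawing cells with replacement instead of without also changes the law by only $o(1)$.

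After these changes, the first $H$ tokens of each source are uniform and independent of the labels. The labels along source $i$ are $g_N(z_{it})$. All other labels are independent with a known law, so a strategy can simulate them.

Finally, replacing $g_N(z_{it})$ by $z_{it}$ changes the means of the finitely many Gaussian observations by $o_p(1)$. A submitted string that shares exactly $t$ initial tokens with source $i$ now gives the probe $(i,t)$, up to simulated terms. A string that shares none gives a probe with $t=0$.

Thus, uniformly over procedures, the transcript is within total variation $o(1)$ of one simulated in the probing experiment. Under the shared alternative, $\theta$ is a sum of $s$ independent terms $\delta\mathbf e_u$ with $u$ uniform on $\mathcal U$. Under the free alternative, it is a sum of $\mathrm{Poisson}(ns/2)$ such terms.

Add these terms one at a time, and apply Lemma C.2 conditionally on those already added. By the triangle inequality and convexity, the null and alternative transcripts satisfy

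$$\mathrm{TV}\le Gs\,\varepsilon(\tau)+o(1).\tag{D.1}$$

### D.3 Proof of Theorem 3

Suppose that $Gs\,\varepsilon(\tau)\le(1-2\alpha)/2$. Under the null, an honest interval contains zero with probability at least $1-\alpha$. By (D.1), it also contains a point exceeding $s\delta/4$ with null probability at least $1-\alpha-(1-2\alpha)/2-o(1)$. Letting $N\to\infty$, its worst-case expected length is at least

$$\frac{1-2\alpha}{8}\,s\delta=\frac{1-2\alpha}{8}\cdot\frac{s\tau\sqrt G}{\sqrt n}.\tag{D.2}$$

For a sufficiently small $c\in(0,1]$ depending only on $\alpha$, Lemma C.2 permits either of the choices

$$\tau=c\min\Big\{\frac1{s\sqrt G},\ (Gsm)^{-1/4}\Big\},\qquad\qquad \tau^2=\frac1T\log\Big(1+\frac{c^2T}{Gs^2}\Big).$$

Both satisfy $s\tau\sqrt G\le1$, and hence $s\delta^2\le1/n$, as required in D.1. Substitute them in (D.2), using $\log(1+c^2x)\ge c^2\log(1+x)$. This gives the lower bounds

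$$\frac{c_\alpha}{\sqrt n}\min\Big\{1,\Big(\frac{Gs^3}m\Big)^{1/4}\Big\}\qquad\text{and}\qquad\frac{c_\alpha}{\sqrt n}\sqrt{\frac{Gs^2}T\log\Big(1+\frac T{Gs^2}\Big)}.$$

For the term in $\sigma$, let the real texts follow $Q$, take $S=\varnothing$, and let $Y-h(X)\sim N(b,\sigma^2)$ be independent of $X$. Then $\mu=b$ and $\mathrm{Var}(Y^\circ)=\sigma^2$. Calls carry no further information about $b$. The values $b=0$ and $b=c\sigma/\sqrt n$ give transcripts within total variation $c/2$, so the same two-point argument yields $c_\alpha\sigma/\sqrt n$.

The largest of the three bounds is at least one third of their sum. Taking $G=1$ and $G=n$ proves the two statements. ∎
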